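# Faithful Federated Learning: The Tradeoff between Rounds and Money

Claude

*Autonomous unpublished manuscript*

**Abstract.** A faithful federated learning mechanism uses payments to keep agents from manipulating training. Zhang, Wei and Berry gave one that takes $O(\log K)$ rounds for $K$ agents at a fixed incentive tolerance. They also gave a clustered payment rule that comes within $\epsilon$ of the Vickrey–Clarke–Groves (VCG) payments by solving $O(\sqrt{K/\epsilon})$ optimization problems. We determine how far these results can be improved for smooth, strongly convex losses in high dimension. The gain from manipulation can be held to $O(1/K)$ with no payments. First, we show that holding it below $c/K$, for a small constant $c$, is expensive. Every efficient deterministic mechanism that does so, while charging each agent at most $\epsilon\ge 1/K$ and running a deficit of at most $\epsilon$ per agent, needs $\tilde\Omega(1/\epsilon)$ broadcast rounds. In particular, voluntary participation and budget balance force $\Omega(K)$ rounds. Randomized mechanisms with payments of VCG size also need $\Omega(K)$ rounds. Second, we design a deterministic mechanism that computes its payments in $\tilde O(1/\epsilon)$ rounds. The optimal deterministic rate is therefore $1/\epsilon$, up to logarithmic factors.

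## I. Introduction

### A. Motivation

Agents with different data prefer different models, so each has a reason to distort its reports during federated learning. VCG payments [2] remove this incentive, but they are defined through $K$ additional training problems, one for each omitted agent. Zhang, Wei and Berry [1] identified this overhead as an obstacle to scalability and offered two remedies:

- Their Faithful Federated Learning (FFL) mechanism approximates the payments incrementally. At fixed accuracy it takes $O(\log K)$ rounds [1, Theorem 1], and the approximation error enters the incentive guarantee.
- Their Scalable VCG payment omits a whole cluster of agents at a time. Its error does not affect incentives, and $O(\sqrt{K/\epsilon})$ clusters guarantee error $\epsilon$ [1, Theorem 2].

In this setting one agent moves the optimal model by $O(1/K)$, and its VCG payment is also $O(1/K)$. Payments therefore improve incentives only if they push the gain from manipulation below that scale. This leads to our first question.

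**Question 1.** *Can a mechanism with few rounds give better incentives than are available without payments, while keeping participation voluntary and the budget balanced?*

The answer is no, so a scalable mechanism must tolerate some overcharging or some subsidy.

**Question 2.** *How many rounds are necessary and sufficient when the tolerance is $\epsilon$ per agent?*

### B. Our Work

Our contributions are as follows.

- **A lower bound for all payment rules.** Efficient deterministic mechanisms with manipulation gain at most $c/K$ need $\Omega(\epsilon^{-1}/\log^3(2+K\epsilon))$ rounds. With voluntary participation and budget balance they need $\Omega(K)$ rounds. *Lowering the gain by a constant factor thus raises the number of rounds from logarithmic to linear.*
- **A lower bound under randomization.** If incentives are required only in expectation and realized payments lie in $[-\epsilon,\epsilon]$, then $\Omega(1/(K\epsilon^2))$ rounds are needed.
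- **A matching mechanism.** Our deterministic Rounded FFL mechanism computes payments within $\epsilon$ of VCG in $O(\epsilon^{-1}\log^3(2+K\epsilon))$ rounds, and this error does not affect incentives. For fixed $\epsilon$, it replaces the $O(\sqrt K)$ optimization problems of [1] by $O(\log^3K)$ rounds.

## II. Literature Review

**Faithful Distributed Optimization.** Parkes and Shneidman [4] studied distributed implementations of VCG, and [1] brought this approach to federated learning. More recently, Zhong and Angeli [5] implemented VCG over a network by running $K+1$ optimization processes. Chakarov *et al.* [6] gave budget-balanced payments with approximate incentive guarantees against specified families of gradient manipulations. Chen and Wang [7] designed payments for stochastic gradient descent without a server. *To our knowledge, this literature has no round lower bound that covers all faithful payment rules.*

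**The Cost of Computing Payments.** Fadel and Segal [8] asked how much communication incentives add to a computation. Babaioff *et al.* [9] exhibited an overhead linear in the number of players. Dobzinski and Ron [10] exhibited an exponential overhead, including in a specially constructed welfare maximization problem. On the positive side, single-call mechanisms [11], [12] obtain truthfulness in expectation from one call to the allocation algorithm, at the price of large random payments. *These results do not determine the cost of faithfulness in convex learning, or how that cost falls as the budget is relaxed.*

**Techniques.** Our lower bounds use resisting oracles [13], hidden random directions as in [14], and the regularization of Lasry and Lions [15]. Lemma 4 is a quantitative form of Holmström's argument [3]. Our mechanism starts from the clusters of [1] and warm-starts along a tree, as in fast cross-validation [16]. Shifted rounding grids appear in [17], and agent-dependent rounding is used to derandomize auctions in [18]. The new ingredients are the recursive adversary of Appendix B and the nested rounding of Section V.

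## III. System Model and Problem Formulation

### A. System Overview

There are $K\ge2$ equally weighted agents. Agent $k$ privately holds an empirical loss $F_k:\mathbb R^d\to\mathbb R$. Mechanisms must work for every profile of losses satisfying the following assumption.

**Assumption 1.** Each $F_k$ is $\mu$-strongly convex, has an $L_g$-Lipschitz gradient, and satisfies $\|\nabla F_k(0)\|\le1$.

Every sum of such losses has its minimizer in $\mathcal W=\{w:\|w\|\le1/\mu\}$. On $\mathcal W$, each gradient has norm at most $L_f=1+\kappa$, where $\kappa=L_g/\mu$. Asymptotic notation treats $\mu$ and $L_g$ as constants.

Let $G=\sum_jF_j$ and $G_{-C}=\sum_{j\notin C}F_j$, with minimizers $w^o$ and $w^o_{-C}$. The VCG payment is
$$P_k^{\rm VCG}=G_{-k}(w^o)-V_k,\qquad V_k=\min_w G_{-k}(w).$$
Put $\rho=2L_f/(\mu K)$ and $\zeta=L_f\rho$, both of order $1/K$. Since $\|\nabla G_{-C}(w^o)\|\le|C|L_f$, strong convexity gives, for $|C|\le K/2$,
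$$\|w^o_{-C}-w^o\|\le\rho|C|,\qquad 0\le P_k^{\rm VCG}\le\zeta. \tag{1}$$

### B. Mechanism Design

In each *round*, the server broadcasts one model $w\in\mathcal W$, chosen as an arbitrary function of earlier replies. The suggested protocol asks agent $k$ to reply with $F_k(w)$ and $\nabla F_k(w)$, but the agent may reply in any way. Finally the server outputs $w^*\in\mathcal W$ and charges payments $P_1,\dots,P_K$. Agent $k$'s *overall loss* is $F_k(w^*)+P_k$.

A run is *faithful* if everyone follows the suggested protocol. We write $T$ for the largest number of rounds in a faithful run. We work with empirical losses throughout, so the statistical error terms of [1] do not appear.

### C. Goals

Fix $c=2^{-37}$; we have not optimized constants. We quantify the four goals of [1] as follows.

- (E1) *Efficiency:* in faithful runs, $\|w^*-w^o\|\le c/K$.
- (E2) *$\tilde\epsilon$-Faithfulness:* when the others follow the protocol, no agent can lower its overall loss by more than $\tilde\epsilon$ by deviating.
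- (E3) *$\epsilon$-Participation:* in faithful runs, $P_k\le\epsilon$ for every $k$.
- (E4) *$\epsilon$-Budget Balance:* in faithful runs, $\sum_kP_k\ge-K\epsilon$.

The accuracy in (E1) has the same order as in [1, Theorem 1]. Condition (E3) is necessary for voluntary participation whenever joining improves an agent's loss by at most $\epsilon$, whatever its outside option is.

We call participation *voluntary* if no agent prefers to use the model trained by the others, that is, if $F_k(w^*)+P_k\le F_k(w^o_{-k})$. By (1) and (E1), this implies (E3) with $\epsilon=O(1/K)$. Also, payments within $\epsilon$ of VCG satisfy (E3) and (E4) with tolerance $\epsilon+\zeta$.

## IV. Limits of Scalable Faithful Learning

### A. When Are Payments Unnecessary?

A standard stability argument (cf. [19]) gives the benchmark that payments must beat.

**Proposition 1** (Proof in Appendix A). *Projected gradient descent with clipped reports and no payments satisfies (E1)–(E4) with $\tilde\epsilon=\zeta=O(1/K)$, $\epsilon=0$ and $T=O(\log K)$.*

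### B. How Many Rounds Do Better Incentives Need?

Our lower bounds hold already for well-conditioned losses.

**Assumption 2.** $\mu=1/2$, $L_g=3/2$, and $d\ge C_0K^5\log^2K$ for a sufficiently large absolute constant $C_0$.

**Theorem 1** (Proof in Appendix B). *Under Assumption 2, let $1/K\le\epsilon\le1$. Every deterministic mechanism satisfying (E1)–(E4) with $\tilde\epsilon\le c/K$ has*
$$T=\Omega\!\left(\frac1{\epsilon\log^3(2+K\epsilon)}\right).$$

The difficulty is not that of approximating VCG numerically. By (1), zero is already an $\epsilon$-approximation when $\epsilon\ge\zeta$.

Instead, faithfulness forces $G_{-k}(w^o)-P_k$ to be nearly independent of $F_k$. To keep $P_k$ small, this quantity must track changes in the other agents' losses. On our instances it can do so only through broadcast models that are near $w^o$ but leave out agent $k$'s influence, and one such model can leave out only a few agents. The proof raises the other losses in many small steps, working around the models that the server broadcasts. The payments of the agents who are never left out then drift upward.

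**Corollary 1.** *Under Assumption 2, consider a deterministic mechanism that is efficient, $(c/K)$-faithful and has voluntary participation. If it never runs a deficit, then $T=\Omega(K)$. If $T=O(\log K)$, then its worst-case deficit is $\Omega(K/\log^4K)$.*

The two claims follow by taking $\epsilon=\Theta(1/K)$ and $\epsilon$ a small multiple of $1/\log^4K$, respectively. For comparison, the total VCG revenue is $O(1)$.

**Remark 1.** Corollary 1 is consistent with the $O(\log K)$ bound of [1], which holds at a fixed tolerance. It shows that no deterministic mechanism extends that bound to tolerance $c/K$.

### C. Does Randomization Help?

**Theorem 2** (Proof in Appendix C). *Under Assumption 2, let $1/K\le\epsilon\le1$. Suppose a randomized mechanism satisfies (E1) and (E2) in expectation, with $\tilde\epsilon\le c/K$. If every faithful run has at most $T$ rounds and $|P_k|\le\epsilon$ for all $k$, then $T=\Omega(1/(K\epsilon^2))$.*

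Thus randomization saves at most a constant factor when realized payments must be $O(1/K)$.

## V. Rounded Faithful Federated Learning

We now match Theorem 1, for arbitrary $\mu$, $L_g$ and $d$. Agent $k$ will pay $G_{-k}(w^*)$ minus a rounded estimate of $V_k$ that depends only on the other agents. Different agents use shifted rounding grids, so the server can infer most of the rounded values without computing the estimates.

### A. Algorithm and Mechanism Description

*1) Clusters.* Let $i^*=\lfloor\log_2(K/2)\rfloor$. For $0\le i\le i^*$, the clusters of *height* $i$ are the nonempty sets $\{a2^i+1,\dots,(a+1)2^i\}\cap\{1,\dots,K\}$ with integer $a\ge0$. They form a binary forest, in which clusters of different heights are distinct nodes.

To *open* a cluster $C$, the server runs $\lceil2\kappa\rceil$ steps of projected gradient descent on $G_{-C}$ with step size $1/(L_g(K-|C|))$. It starts from the parent's result, or from $0$ at height $i^*$. It calls the result $v_C$ and broadcasts it once more to collect loss values. Each cluster is opened at most once, after its ancestors.

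*2) Levels.* Fix a height $J\le i^*$. Let $q=\lceil\log_2(J+1)\rceil$ and $m=\lceil J/q\rceil$, with $m=0$ if $J=0$. For $0\le\ell\le m$, *level* $\ell$ consists of the clusters of height $\min(\ell q,J)$. Let $C_\ell(k)$ be the one containing $k$, and put $S_\ell=2^{\min(\ell q,J)}$.

For $\ell\ge1$, each level-$\ell$ cluster contains at most $b_\ell=S_\ell/S_{\ell-1}$ clusters of level $\ell-1$. Let $\beta_{k,\ell}\in\{0,\dots,b_\ell-1\}$ be the position of $C_{\ell-1}(k)$ within $C_\ell(k)$.

*3) Grids.* Define error bounds and spacings by
$$R_0=\kappa\zeta,\qquad \sigma_\ell=R_{\ell-1}+8\zeta S_\ell,\qquad R_\ell=R_{\ell-1}+b_\ell\sigma_\ell. \tag{2}$$
Agent $k$'s grid at level $\ell\ge1$ is
$$\Gamma_{k,\ell}=G_{-k}(v_{C_\ell(k)})+\sigma_\ell\,(\beta_{k,\ell}+b_\ell\mathbb Z).$$
Write $\lceil t\rceil_{k,\ell}$ for the least point of $\Gamma_{k,\ell}$ that is at least $t$, and define
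$$H_{k,0}=G_{-k}(v_{C_0(k)}),\qquad H_{k,\ell}=\lceil H_{k,\ell-1}\rceil_{k,\ell}.$$

> **Algorithm 1: Rounded FFL**
>
> *Phase I: training.*
>
> 1. Let $\delta=\min\{c/K,\ L_f/(KL_g),\ \sqrt{2\tilde\epsilon/(KL_g)}\}$. From $0$, run $\lceil\kappa\ln(1/(\mu\delta))\rceil$ steps of projected gradient descent on $G$ with step size $1/(KL_g)$. Call the result $w^*$.
> 2. Broadcast $w^*$. For each $k$, set $\overline V_k=G_{-k}(w^*)$ and $\underline V_k=\overline V_k-\|\nabla G_{-k}(w^*)\|^2/(2\mu(K-1))$.
>
> *Phase II: payments.*
>
> 3. Charge each agent $P_k=G_{-k}(w^*)-\mathrm{Eval}(k,m)$.
>
> *Procedure* $\mathrm{Eval}(k,\ell)$:
>
> 4. Open $C_\ell(k)$ and its ancestors, if they are not yet open.
> 5. If $\ell=0$, return $G_{-k}(v_{C_0(k)})$.
> 6. If $\Gamma_{k,\ell}$ does not meet $[\underline V_k,\overline V_k+R_{\ell-1}]$, return $\lceil\overline V_k\rceil_{k,\ell}$.
> 7. Otherwise return $\lceil\mathrm{Eval}(k,\ell-1)\rceil_{k,\ell}$.

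### B. Payment Computation Phase

A constant number of rounds per cluster gives the accuracy we need.

**Lemma 1** (Proof in Appendix D). *If the agents outside a height-$i$ cluster $C$ follow the protocol, then $v_C$ depends only on their losses. Moreover, $\|v_C-w^o_{-C}\|\le\rho2^i$ and $\|v_C-w^o\|\le2\rho2^i$.*

An agent can influence which clusters are opened, but not the value that Eval returns for it.

**Lemma 2** (Proof in Appendix E). *Suppose all agents other than $k$ follow the protocol. Whatever $k$ does, $\mathrm{Eval}(k,\ell)$ returns $H_{k,\ell}$. This value depends only on the others' losses and lies in $[V_k,V_k+R_\ell]$.*

The shifts keep the recursion from branching.

**Lemma 3** (Proof in Appendix F). *In a faithful run, the agents of a level-$\ell$ cluster who reach line 7 at level $\ell$ all lie in a single cluster of level $\ell-1$.*

### C. Properties

**Theorem 3** (Proof in Appendix G). *Let $7\kappa\zeta\le\epsilon\le1$ and $0<\tilde\epsilon\le1$. Choose the largest $J\le i^*$ with $7\cdot2^J\zeta(\kappa+16J^2)\le\epsilon$. Then Rounded FFL satisfies (E1)–(E4). In faithful runs, $|P_k|\le\epsilon$ and $|P_k-P_k^{\rm VCG}|\le\epsilon$ for all $k$, and*
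$$T=O\!\left(\log\frac K{\tilde\epsilon}+\frac{\log^3(2+K\epsilon)}\epsilon\right).$$

Adding $\epsilon$ to every payment makes all faithful payments nonnegative without changing incentives. Together, Theorems 1 and 3 answer Question 2.

**Corollary 2.** *Under Assumption 2, with $\tilde\epsilon=c/K$ and $7\kappa\zeta\le\epsilon\le1$, the least number of rounds of a deterministic mechanism satisfying (E1)–(E4) is $1/\epsilon$, up to a factor $O(\log^3(2+K\epsilon))$ in each direction and an additive $O(\log K)$ for training.*

## VI. Conclusions

We have shown that, once payments must improve on the incentives available for free, rounds and money per agent are inversely related for deterministic mechanisms. The rate $\sqrt{K/\epsilon}$ of [1] can be improved to $1/\epsilon$ and, up to logarithmic factors, no further. Voluntary participation together with budget balance requires linearly many rounds.

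Several questions remain open. For randomized mechanisms with $\epsilon\gg1/K$, there is a gap between $1/(K\epsilon^2)$ and $1/\epsilon$. Our lower bounds use high dimension and non-quadratic losses. They also count broadcast models, so they do not bound the rounds of protocols that send different models to different agents at once. Finally, Rounded FFL uses individual replies, and we claim no privacy guarantee for it.

## Appendix

We use the following standard fact. For a sum of $j$ losses satisfying Assumption 1, a gradient step of size $1/(jL_g)$ followed by projection onto $\mathcal W$ is a $(1-1/\kappa)$-contraction that fixes the minimizer.

### A. Proof of Proposition 1

Clip each reported gradient to norm $L_f$, which leaves true gradients unchanged. By contraction, $O(\log K)$ steps give (E1). A deviating agent changes each update by at most $2L_f/(KL_g)$. Summing the geometric series, it changes the output by at most $2\kappa L_f/(KL_g)=\rho$. It therefore gains at most $L_f\rho=\zeta$. ∎

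### B. Proof of Theorem 1

Put $h=2^{-15}$, $\Delta=K\epsilon$ and $M=\lfloor K/2\rfloor\ge K/3$. The set $\mathcal W$ is the ball of radius $2$.

#### 1) The instances

Let $u_1,\dots,u_M$ be orthonormal vectors, to be chosen later. Rescale models as $x=Kw$ and write $x_k=\langle u_k,x\rangle$. We call a rescaled broadcast model a *query*. Define
$$\varphi(t)=\begin{cases}1,&t\le\frac14,\\ 1-8(t-\frac14)^2,&\frac14\le t\le\frac12,\\ 8(\frac34-t)^2,&\frac12\le t\le\frac34,\\ 0,&t\ge\frac34.\end{cases}$$
Then $|\varphi'|\le4$ and $\varphi'$ is $16$-Lipschitz. Let $y(x)=(\varphi(x_1),\dots,\varphi(x_M))\in[0,1]^M$.

For a $C^1$ function $f:\mathbb R^M\to\mathbb R$, let $\lambda(f)$ be the Lipschitz constant of the gradient of $x\mapsto f(y(x))$. This seminorm does not depend on the choice of the $u_k$. Call $f$ *admissible* if $\lambda(f)\le1/4$.

Given an admissible $f$ and intensities $s_k\in[0,1]$, set
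$$F_k(w)=\tfrac12\|w\|^2-s_k\langle u_k,w\rangle\quad(k\le M),\qquad F_j(w)=\tfrac12\|w\|^2+\frac{f(y(Kw))}{K(K-M)}\quad(j>M).$$
The gradient of the last term is $\frac12$-Lipschitz and vanishes at $0$, so Assumption 1 holds. Moreover,
$$K\,G(w)=\tfrac12\|x\|^2-\sum_{k\le M}s_kx_k+f(y(x)).$$

The *full run* on $f$ is the faithful run with all intensities equal to $1$. The *$k$-null run* has $s_k=0$ instead. Let $p_k(f)$ and $p_k^0(f)$ be the values of $KP_k$ in these two runs. Since $\varphi'(0)=\varphi'(1)=0$, the respective minimizers are $x=\sum_ju_j$, where $y=0$, and $x=\sum_{j\ne k}u_j$, where $y=e_k$.

We repeatedly use one observation.

$(*)$ Suppose two admissible functions differ by a nonnegative function that vanishes at $y(x)$ for every query $x$ of a run on one of them. Its gradient vanishes at those points too, so the corresponding run on the other function is identical.

#### 2) What faithfulness forces

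**Lemma 4.** *For every admissible $f$ and every $k\le M$,*
$$\left|p_k(f)-p_k^0(f)-f(0)+f(e_k)-\tfrac{K-1}{2K}\right|\le h/4.$$

*Proof.* Let $s_k=s$ and let the other intensities be $1$. Write $x(s)=Kw^o$, $\hat x(s)=Kw^*$ and $W(s)=K\min G$. Let $U(s)$ be $K$ times agent $k$'s overall loss in the faithful run.

An agent of intensity $s'$ can imitate intensity $s$, so (E2) gives
$$U(s')\le U(s)-(s'-s)\hat x_k(s)+c.$$
Evaluating the objective for $s$ at $x(s')$ gives $W(s)\le W(s')+(s'-s)x_k(s')$. Together with (E1), these yield
$$(U-W)(s')-(U-W)(s)\le(s'-s)\big(x_k(s')-x_k(s)\big)+c|s'-s|+c.$$
Sum this along $0,\frac1N,\dots,1$ in each direction. Since $x_k(1)-x_k(0)=1$,
$$|(U-W)(1)-(U-W)(0)|\le1/N+(N+1)c.$$

Now $W(1)-W(0)=-\frac12+f(0)-f(e_k)$. Agent $k$'s loss is $3$-Lipschitz on $\mathcal W$. Hence $U(1)$ is within $3c$ of $p_k(f)+\frac M{2K}-1$, and $U(0)$ is within $3c$ of $p_k^0(f)+\frac{M-1}{2K}$. For $N=2^{18}$, the total error is at most $1/N+(N+7)c\le h/4$. ∎

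Let $\theta_k(y)=1-\varphi(y_k)$. Given $f$ and a function $g\ge0$ with $g(0)=h$, put
$$f^+=f+g,\qquad f^k=f+\theta_kg,$$
and suppose $f$, $f^+$ and $f^k$ are admissible. We have $f^k(0)=f^+(0)-h$ and $f^k(e_k)=f^+(e_k)$. Applying Lemma 4 to $f^+$ and $f^k$ gives
$$\big[p_k(f^+)-p_k(f^k)\big]-\big[p_k^0(f^+)-p_k^0(f^k)\big]\ge h/2. \tag{3}$$

Consider two conditions:

- (a) Every query $x$ of the full run on $f$ has $y_k(x)\le1/4$ or $g(y(x))=0$.
- (b) Every query $x$ of the $k$-null run on $f^+$ has $x_k\le1/4$.

Under (a), $\theta_kg$ vanishes at the queries, so $p_k(f^k)=p_k(f)$ by $(*)$. Under (b), every query has $y_k=1$, so $(1-\theta_k)g$ vanishes there and $p_k^0(f^k)=p_k^0(f^+)$. Therefore
$$\text{(a) and (b)}\ \Longrightarrow\ p_k(f+g)\ge p_k(f)+h/2. \tag{4}$$

#### 3) Cutoff functions

**Lemma 5.** *For every nonempty compact $A\subseteq[0,1]^M$ and $r>0$, there is a $C^1$ function $\chi:\mathbb R^M\to[0,1]$ that equals $1$ on $A$, vanishes at distance at least $r$ from $A$, and has $\lambda(\chi)\le(12/r)^2$.*

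We call $\chi$ the *cutoff of $A$ with radius $r$*.

*Proof.* Define
$$\psi(v)=\max\Big\{0,\ \max_{a\in A}\big(1-\|v-a\|^2/r^2\big)\Big\},\qquad \chi(y)=\min_v\big\{\psi(v)+2\|y-v\|^2/r^2\big\}.$$
Then $0\le\chi\le\psi\le1$. For $y\in A$, the expression being minimized is always at least $1$. This gives the claimed values.

The function $\chi(y)-2\|y\|^2/r^2$ is a minimum of affine functions, so it is concave. The function
$$\chi(y)+2\|y\|^2/r^2=\min_v\big\{\psi(v)+\|v\|^2/r^2+\|2y-v\|^2/r^2\big\}$$
is convex, because the expression in braces is jointly convex. Hence $\chi$ is differentiable and $\nabla\chi$ is $(4/r^2)$-Lipschitz. Also, $\nabla\chi(y)=4(y-v)/r^2$ for any minimizer $v$.

If $y_k=0$, replacing $v_k$ by $-|v_k|$ does not increase the objective, so $\partial_k\chi(y)\ge0$. Symmetrically, $\partial_k\chi(y)\le0$ if $y_k=1$. The Lipschitz bound then gives $|\partial_k\chi|\le4/r^2$ throughout $[0,1]^M$.

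The gradient of $\chi(y(x))$ is $\sum_k\varphi'(x_k)\,\partial_k\chi(y(x))\,u_k$. Its Lipschitz constant is at most $4\cdot(4/r^2)\cdot4+16\cdot(4/r^2)=128/r^2$. ∎

A $[0,1]$-valued function on $\mathbb R^d$ with an $L$-Lipschitz gradient has gradient norm at most $\sqrt L$. The product rule therefore gives, for $[0,1]$-valued functions,
$$\sqrt{\lambda(\chi\tilde\chi)}\le\sqrt{\lambda(\chi)}+\sqrt{\lambda(\tilde\chi)}. \tag{5}$$
The chain rule gives $\lambda(\theta_k)\le16\cdot16+4\cdot16\le18^2$.

#### 4) Hiding the directions

Let $D=\lfloor d/M\rfloor$. Draw $u_k$ with independent uniform entries $\pm D^{-1/2}$ on the $k$-th block of $D$ coordinates, and zeros elsewhere.

**Lemma 6.** *For fixed admissible $f$ and $k\le M$, the $k$-null run on $f$ has a query with $x_k>1/4$ with probability at most $Te^{-D/(128K^2)}$.*

*Proof.* Replace $f(y(x))$ by $f(y(\Pi x))$, where $\Pi$ sets the $k$-th block to zero. The modified profile satisfies Assumption 1 and does not involve $u_k$. Its at most $T$ queries are independent of $u_k$ and have norm at most $2K$. By Hoeffding's inequality, each has $x_k>1/4$ with probability at most $e^{-D/(128K^2)}$. If none does, then $\varphi(x_k)=1$ and $\varphi'(x_k)=0$ at every query, so the original run coincides with the modified one. ∎

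We may assume $T\le K$. Let $n$ be the least integer with $h2^{n-1}>12\Delta$. Then $2^n=O(\Delta)$ and $n=O(\log(2+\Delta))$. For $0\le\ell\le n$, set
$$r_\ell^2=(n+1)2^{n-\ell}.$$

Divide $[0,1]^M$ into $M^M$ closed cubes of side $1/M$. Let $\mathcal G$ be the family of all functions
$$\sum_{\ell=0}^na_\ell\,h2^{n-\ell}\chi_0\chi_1\cdots\chi_\ell,\qquad a_\ell\in\{0,\pm\tfrac12,\pm1\},$$
where $\chi_\ell$ is the cutoff, with radius $r_\ell$, of a nonempty union of at most $T+1$ cubes. By (5),
$$\sqrt{\lambda(\chi_0\cdots\chi_\ell)}\le\sum_{i\le\ell}12/r_i\le41/r_\ell.$$
So every $f\in\mathcal G$ has $\lambda(f)\le41^2h$. Adding a term $h\theta_k\chi_0\cdots\chi_n$ raises this bound to at most $(41^2+59^2)h<1/4$. All these functions are therefore admissible.

The family $\mathcal G$ does not depend on the $u_k$, and $|\mathcal G|\le(5M^{M(T+1)})^{n+1}=e^{O(K^2\log^2K)}$. By Lemma 6, Assumption 2 and a union bound, we can fix the $u_k$ so that
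$$\text{for all }f\in\mathcal G\text{ and }k\le M,\text{ every query of the }k\text{-null run on }f\text{ has }x_k\le1/4. \tag{6}$$

#### 5) The recursive adversary

For a finite nonempty $Z\subseteq[0,1]^M$, choose one cube containing each point of $Z$. Let $\chi_{Z,\ell}$ be the cutoff of their union with radius $r_\ell$. It equals $1$ on $Z$. Since cubes have diameter at most $1\le r_\ell$, it is positive only within distance $2r_\ell$ of $Z$.

Start with $f=0$, $Z_0=\{0\}$ and $g_0=h2^n\chi_{Z_0,0}$, and call $\mathrm{Add}(0,g_0)$.

> *Procedure* $\mathrm{Add}(\ell,g_\ell)$:
>
> If $\ell=n$, replace $f$ by $f+g_n$. This is a *visible step*.
>
> Otherwise, do the following twice:
>
> 1. Let $Z_{\ell+1}$ consist of $0$ and all points $y(x)$ with $g_\ell(y(x))>0$, where $x$ is a query of the full run on the current $f$.
> 2. Set $g_{\ell+1}=\frac12g_\ell\,\chi_{Z_{\ell+1},\ell+1}$.
> 3. Replace $f$ by $f+\frac12g_\ell-g_{\ell+1}$. This is a *hidden step*.
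> 4. Call $\mathrm{Add}(\ell+1,g_{\ell+1})$.

Each call adds exactly its argument to $f$. A call at depth $j$ therefore ends with $f=g_0-\frac12\sum_{\ell\in B}g_\ell$. Here the $g_\ell$ are the arguments of its ancestors, and $B$ lists the depths of those still in their first repetition. The call begins with this function minus $g_j$. Thus $f$ always lies in $\mathcal G$, and it ends at $g_0$.

A hidden step adds $\frac12g_\ell(1-\chi_{Z_{\ell+1},\ell+1})$, which is nonnegative and vanishes at every query. By $(*)$, it changes neither the full run nor its payments. There are $2^n$ visible steps, and each has $g_n(0)=h$.

Call $k\le M$ *exposed* if, at some visible step, some $z\in Z_n$ has $z_k>1/4$. Just before a visible step, the full run is the one that defined $Z_n$, so every query with $g_n(y(x))>0$ has $y(x)\in Z_n$. Hence an unexposed $k$ satisfies (a) at every visible step, and (b) holds by (6). From (4) and (E3),
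$$p_k(0)\le p_k(g_0)-h2^{n-1}<\Delta-12\Delta\qquad\text{for every unexposed }k. \tag{7}$$

#### 6) Counting exposed agents

Each nonzero $z\in Z_\ell$ with $\ell\ge1$ has $g_{\ell-1}(z)>0$. It is therefore within $2r_{\ell-1}$ of a point of the parent call's set $Z_{\ell-1}$. Join it by an edge to one such point. There are $2^\ell$ calls at depth $\ell$, with at most $T$ edges each. The squared lengths of all edges sum to at most
$$\sum_{\ell=1}^n2^\ell\,T\cdot4r_{\ell-1}^2=8n(n+1)2^nT.$$

From any point of a set $Z_n$, at most $n$ edges lead to $0$. If $k$ is exposed, the Cauchy–Schwarz inequality shows that the squared $k$-th coordinates of the edges sum to at least $1/(16n)$. Summing over $k$, at most $128n^2(n+1)2^nT$ agents are exposed.

Suppose at least $M/2\ge K/6$ of the agents $k\le M$ were unexposed. By (7) and (E3), the full run on $f=0$ would have
$$K\sum_jP_j<K\Delta-\tfrac K6\cdot12\Delta=-K\Delta,$$
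contradicting (E4). So more than $K/6$ agents are exposed, and
$$T\ge\frac K{768\,n^2(n+1)2^n}=\Omega\!\left(\frac K{\Delta\log^3(2+\Delta)}\right).\qquad∎$$

### C. Proof of Theorem 2

We keep the notation of Appendix B. For fixed directions, the proof of Lemma 4 applies with $U$, $\hat x$ and the payments replaced by their expectations. Hence (3) holds in expectation.

Let $I=\lceil8\Delta/h\rceil$, and let $\chi$ be the cutoff of $\{0\}$ with radius $\sqrt I$. Put $g=h\chi$ and $f_i=ig$ for $0\le i\le I$. Then $\lambda(f_i)\le144h$ and $\lambda(\theta_kg)\le900h$, so all functions used below are admissible.

Draw the directions as in Lemma 6 and draw $k\le M$ uniformly. Use the same coins for the mechanism in all runs, and consider the step from $f_i$ to $f_{i+1}$.

A point with $g(y)>0$ has $\|y\|^2<I$, so at most $16I$ of its coordinates exceed $1/4$. Thus (a) fails with probability at most $16IT/M$. By Lemma 6, applied to each outcome of the coins, (b) fails with probability at most $T/M$. Each failure changes the corresponding scaled payment by at most $2\Delta$. Hence (3) gives
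$$\mathbb E\big[p_k(f_{i+1})-p_k(f_i)\big]\ge h/2-34\Delta IT/M.$$

The $I$ increments sum to at most $2\Delta\le Ih/4$. Therefore $T\ge hM/(136\Delta I)=\Omega(K/\Delta^2)$. ∎

### D. Proof of Lemma 1

Every ancestor of $C$ contains $C$, so no reply from an agent in $C$ is used to compute $v_C$.

We argue by downward induction on $i$. At height $i^*$, the starting point is within $1/\mu\le\rho K/2\le2\rho2^{i^*}$ of $w^o_{-C}$. At a lower height, it is within $4\rho2^i$ of $w^o$, and so within $5\rho2^i$ of $w^o_{-C}$ by (1). The gradient steps multiply this distance by at most $e^{-2}<1/5$. This proves the first bound, and (1) gives the second. ∎

### E. Proof of Lemma 2

By Lemma 1, $H_{k,0}$ and all the grids $\Gamma_{k,\ell}$ depend only on the others' losses, and hence so does $H_{k,\ell}$. Smoothness gives $0\le H_{k,0}-V_k\le KL_g\rho^2/2=R_0$. Rounding at level $\ell$ adds between $0$ and $b_\ell\sigma_\ell$, so $H_{k,\ell}\in[V_k,V_k+R_\ell]$.

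The numbers $\underline V_k$ and $\overline V_k$ are computed from the others' replies at $w^*$. By strong convexity, $\underline V_k\le V_k\le\overline V_k$ for every $w^*$, including a manipulated one. So the interval in line 6 contains both $H_{k,\ell-1}$ and $\overline V_k$. If it contains no grid point, both round to the same value. Otherwise line 7 is correct by induction on $\ell$. ∎

### F. Proof of Lemma 3

In a faithful run, $\|w^*-w^o\|\le\delta\le L_f/(KL_g)\le\rho$. Thus $\|\nabla G_{-k}(w^*)\|\le2L_f$ and $\overline V_k-\underline V_k\le2\zeta$.

Let $C$ be a level-$\ell$ cluster with $\ell\ge1$, and put $t=G(w^*)-G(v_C)$. For $k\in C$, Lemma 1 gives
$$\big|\overline V_k-G_{-k}(v_C)-t\big|=|F_k(w^*)-F_k(v_C)|\le3\zeta S_\ell.$$
If $k$ reaches line 7, the set $\sigma_\ell(\beta_{k,\ell}+b_\ell\mathbb Z)$ therefore meets the interval
$$[\,t-3\zeta S_\ell-2\zeta,\ \ t+3\zeta S_\ell+R_{\ell-1}\,].$$
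This interval does not depend on $k$. Since $S_\ell\ge2$, its length is less than $\sigma_\ell$. It contains at most one multiple of $\sigma_\ell$, and that multiple determines $\beta_{k,\ell}$. ∎

### G. Proof of Theorem 3

*Efficiency and faithfulness.* Phase I takes $O(\log(K/\tilde\epsilon))$ rounds. In a faithful run it gives $\|w^*-w^o\|\le\delta$, which implies (E1) and $G(w^*)-G(w^o)\le\tilde\epsilon$. By Lemma 2, agent $k$'s overall loss under any unilateral deviation is $G(w^*)-H_{k,m}$, and the agent cannot affect $H_{k,m}$. This proves (E2).

*Payments.* By (2),
$$\frac{R_\ell}{S_\ell}=\Big(1+\frac1{b_\ell}\Big)\frac{R_{\ell-1}}{S_{\ell-1}}+8\zeta b_\ell.$$
We have $m\le J$ and $2\le b_\ell\le2J$, with $b_\ell\ge J+1$ for $\ell<m$. Hence $\prod_\ell(1+1/b_\ell)\le3e/2<5$, and
$$R_m\le5\cdot2^J\zeta(\kappa+16J^2).$$
Also, $|G_{-k}(w^*)-G_{-k}(w^o)|\le L_f\delta+KL_g\delta^2/2\le\zeta$. By Lemma 2 and (1), both $|P_k-P_k^{\rm VCG}|$ and $|P_k|$ are at most $R_m+2\zeta\le\epsilon$. This gives (E3) and (E4).

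*Rounds.* There are at most $2K/2^i$ clusters of height $i$, and so at most $4K/2^J$ of height at least $J$. By Lemma 3, the opened clusters below each height-$J$ cluster form a single path of at most $J$ nodes. Thus at most $(4+2J)K/2^J$ clusters are opened, each at a cost of $\lceil2\kappa\rceil+1$ rounds.

If $J=i^*$, then $K/2^J<4\le4/\epsilon$. Otherwise, maximality of $J$ gives $K/2^J=O((J+1)^2/\epsilon)$. Finally, $2^J=O(K\epsilon)$, so $J+1=O(\log(2+K\epsilon))$. The bound on $T$ follows. ∎
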